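\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When the Generalized Dyson Motion Produces Free Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bousseyroux and Bouchaud proposed to describe free addition by $N$ particles subject to one many-body force for each free cumulant. We give sharp criteria for this description to hold, for compactly supported spectra, with colliding particles continued into the complex plane. Fix a convex, conjugation-invariant domain $\Omega\ni0$ and constant cumulant rates with a convergent generating series. The particles follow the R-transform rule, for all initial spectra whose Stieltjes transform $\g$ takes its values in $\Omega$, if and only if this series is a Pick function on $\Omega$. For Wigner noise plus Poisson rank-one kicks of bounded size $\eta$, the criterion for a single initial spectrum is $\eta\re\g\le1$ in the whole upper half-plane, and not only at the spectral edge. Suppose further that $\g$ is continuous up to the real line, that the particles start near the quantiles, and that $N$ is large. Strictly below the threshold they never collide. Above it, after a tiny random perturbation, they collide at time $e^{-N\Delta+o(N)}$ with an explicit $\Delta$, before any outlier is expelled. With independent Gaussian noises, the system has no global real solution once a force with three or more bodies is present.
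\end{abstract}

\maketitle

Free convolution gives the spectrum of a sum of two large matrices in generic relative position. For a compactly supported law $\mu$ on $\R$, let $\g_\mu(z)=\int\mu(\dd y)/(z-y)$. The R-transform and the free cumulants are defined near $z=\infty$ by $R_\mu(\g_\mu(z))=z-1/\g_\mu(z)$ and $R_\mu(g)=\sum_{n\ge1}\kappa_n(\mu)g^{n-1}$. If $\mathbf A$ and $\mathbf B$ are free with spectral laws $\mu$ and $\nu$, then $\mathbf A+\mathbf B$ has the law $\mu\boxplus\nu$, whose R-transform is $R_\mu+R_\nu$. When $\mathbf B$ is a Wigner matrix, this rule is the hydrodynamic limit of Dyson's Coulomb gas \cite{Dyson}.

Bousseyroux and Bouchaud \cite{BB} proposed a particle system that should play the same role for any $\mathbf B$. Given a path $\mathbf B(t)$ starting at $0$, with laws $\nu_t$ and continuously differentiable free cumulants $\kappa_n(t)$, it reads
\begin{align}
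\dot x_i&=\sum_{n=1}^{N}\dot\kappa_n(t)\,\h^{(N)}_{n-1}(x_i),\label{motion}\\
\h^{(N)}_{n}(x_i)&=\frac1{N^{n}}\sum_{\substack{e_1,\dots,e_n\ne i\\ \text{distinct}}}\ \prod_{j=1}^n\frac1{x_i-x_{e_j}}.\nonumber
\end{align}
For infinitely divisible $\mathbf B(t)$ they add a Gaussian noise. They also observe that the velocity of the top particle diverges when an outlier can appear. Their derivation is formal. They leave open the study of the system itself, and in particular of the expulsion of outliers.

The purpose of this paper is to decide when Eq.~\eqref{motion} does produce free convolution. Our starting point is that the characteristic polynomial $p_t(x)=\prod_i(x-x_i(t))$ evolves linearly (SI-1):
\begin{equation}\label{linear}
p_t=e^{-NH_t(D)}p_0,\quad D=\frac{\partial_x}{N},\quad H_t(g)=\sum_{n\ge1}\frac{\kappa_n(t)}{n}g^n.
\end{equation}
This formula continues the motion through collisions. From now on the \emph{particles} are the zeros of $p_t$. They may be complex, and they solve Eq.~\eqref{motion} whenever they are distinct. Their empirical measure on $\CC$ is denoted by $m_N(t)$.

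We call initial data \emph{admissible for $\mu$} if, for each $N$, they consist of $N$ distinct points of a fixed compact real interval, and $m_N(0)\to\mu$ weakly. For such data the normalized power sums of the particles always converge to the moments of $\mu\boxplus\nu_t$ (Lemma~\ref{L1}). But power sums do not determine a measure in the plane. Convergence to $\mu\boxplus\nu_t$ holds exactly when the particles are \emph{asymptotically real}, meaning that $N^{-1}\sum_i|\im x_i(t)|\to0$.

The closest earlier results concern operators that preserve real zeros for every input. They go back to Walsh \cite{Walsh} and are the subject of finite free probability \cite{MSS,Marcus,AP,GM,JKM}. In that language, Eq.~\eqref{linear} adds $\kappa_n(t)$ to the finite free cumulants of $p_0$. Campbell \cite{Campbell} obtained freely infinitely divisible laws from such operators; see also Campbell and Jalowy \cite{CJ}. The operator in Eq.~\eqref{linear} is in general not of this kind, so the answer depends on the initial spectrum. One instance of failure is known. For $p_0=x^N$ and $\kappa_n(t)=t<1$, one gets Laguerre polynomials with a negative parameter, whose zeros can accumulate on complex curves \cite{KM}.

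Our first result classifies the constant cumulant rates for which the description is valid. Let $\HH$ be the upper half-plane. For $\Omega\subset\CC$, let $\mathcal M(\Omega)$ be the set of compactly supported laws $\mu$ on $\R$ with $\g_\mu(\HH)\subset\Omega$.

\begin{theorem}\label{T1}
Let $\Omega\ni0$ be open, convex and invariant under conjugation. Let $\kappa_n(t)=tc_n$, where $r(g)=\sum_{n\ge1}c_ng^{n-1}$ is a real series with positive radius of convergence. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $\mu\in\mathcal M(\Omega)$ there is $T>0$ such that, for all admissible data, the particles are asymptotically real at every $t\in[0,T]$.
\item[(ii)] $r$ is a Pick function on $\Omega$: it extends holomorphically to $\Omega$, and $\im r\ge0$ on $\Omega\cap\HH$.
\item[(iii)] For each $\mu\in\mathcal M(\Omega)$ and $t\ge0$ there is $\mu_t\in\mathcal M(\Omega)$ with R-transform $R_\mu+tr$. For all admissible data, $m_N(t)\to\mu_t$ weakly, uniformly on bounded time intervals.
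\end{enumerate}
\end{theorem}

The idea is the following. Near a point where $\g_\mu=h-i\pi\rho$, the polynomial is a superposition of waves $e^{N(h+iv)x}$ with $|v|\le\pi\rho$. Equally spaced real zeros come from the two extreme waves. The Pick condition ensures that the flow amplifies no wave faster than these two.

For $\Omega=\CC$, condition (ii) forces $r(g)=c_1+c_2g$ with $c_2\ge0$. Up to a translation, Dyson's force is thus the only constant-rate force that works for every initial spectrum. Smaller domains allow much more, including rates that are not freely infinitely divisible. For instance, $r(g)=e^g$ works for all laws with density at most $1$, which correspond to the strip $|\im g|<\pi$.

Since $p_t$ depends only on the cumulants at time $t$, Theorem~\ref{T1} also applies to general paths. For \emph{any} law $\nu_t$ supported in $[-b,b]$, we obtain (SI-3)
\begin{equation}\label{quarter}
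b\,\sup_\HH|\g_\mu|\le\tfrac14\quad\Longrightarrow\quad m_N(t)\to\mu\boxplus\nu_t
\end{equation}
for all admissible data.

We now turn to the infinitely divisible model of \cite{BB}, a Wigner noise plus Poisson rank-one kicks. Let $\sigma\ge0$. Let $\psi\ne0$ be a finite positive measure on $\R$, with compact support and $\psi(\{0\})=0$. The \emph{kick model} has constant rates given by
\begin{equation}\label{kick}
r(g)=\sigma^2g+\int\frac{\eta}{1-\eta g}\,\psi(\dd\eta).
\end{equation}
Here $\mu_t=\mu\boxplus\nu_t$ exists for every $\mu$, and we can give the criterion for each $\mu$ separately. Put
\begin{equation}
\theta(\mu)=\sup\{\eta\re\g_\mu(z):\ \eta\in\supp\psi,\ z\in\HH\}.
\end{equation}

\begin{theorem}\label{T2}
Consider the kick model and any compactly supported law $\mu$.
\begin{enumerate}
\item[(a)] If $\theta(\mu)\le1$, then $m_N(t)\to\mu_t$ for all admissible data, uniformly on bounded time intervals. Whatever the value of $\theta(\mu)$, convergence holds at every time $t$ at which $\theta(\mu_t)\le1$.
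\item[(b)] If $\theta(\mu)>1$, there are admissible data with the following property. In every interval $[0,T]$, $T>0$, the times at which the particles are not asymptotically real form a set of positive measure.
\end{enumerate}
\end{theorem}

The no-outlier condition of \cite{BB,BBP,BGN} involves $\eta\,\g$ at the spectral edge only. Theorem~\ref{T2} involves its real part everywhere. If a wide spectrum has a tall narrow peak in its interior, the description can therefore fail although no single kick creates an outlier.

The next question is whether Eq.~\eqref{motion} has a solution on the real line, with no continuation. Call $\mu$ \emph{regular} if it has compact support and $\g_\mu$ extends continuously to $\overline\HH$. A compactly supported density that is H\"older continuous on $\R$ is an example. Let $\gamma_i$ be the quantile of $\mu$ of order $(i-\frac12)/N$, and let $U_\mu(z)=\int\log|z-y|\,\mu(\dd y)$. Denote by $\tau_N$ the time of the first collision.

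\begin{theorem}\label{T3}
Let $\mu$ be regular and $\max_i|x_i(0)-\gamma_i|=o(1/N)$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ with the following property. If all the laws $\nu_t$ are supported in $[-b,b]$ and $b\sup_\HH|\g_\mu|\le c_0$, then $\tau_N=\infty$ for all large $N$.
\item[(b)] In the kick model with $\theta(\mu)<1$, we have $\tau_N=\infty$ for all large $N$.
\item[(c)] In the kick model with $\theta(\mu)>1$, let $x_i(0)=\gamma_i+N^{-2}\xi_i$, with $\xi_i$ independent and uniform on $[-1,1]$. Almost surely $N^{-1}\log\tau_N\to-\Delta$, where
\begin{equation}\label{Delta}
\Delta=\max_{\substack{x\in\R,\ s\ge0\\ \eta\in\supp\psi}}\big[U_\mu(x+\eta s)-U_\mu(x)-s\big]>0.
\end{equation}
Moreover there is $c>0$ such that, almost surely for large $N$, the two extreme particles move by at most $e^{-cN}$ during $[0,\tau_N]$.
\end{enumerate}
\end{theorem}

In cases (a) and (b), the real solution converges to $\mu\boxplus\nu_t$. Let $\lambda_i(t)$ be the ordered eigenvalues of any matrices whose spectral law has the same limit, weakly and in second moment. Then $N^{-1}\sum_i(x_i(t)-\lambda_i(t))^2\to0$. In this sense the particles follow the eigenvalues, as proposed in \cite{BB}.

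Case (c) shows that the divergence of the velocity does not lead to an expulsion. The real solution meets a collision while the edges are still in place. For the semicircle law on $[-2,2]$ and $\psi=\delta_\eta$ with $\eta>1$, the maximum in Eq.~\eqref{Delta} is attained at the bulk point $x=2/\eta$. The point $x+\eta s=\eta+1/\eta$ is then the usual position of the outlier, and
\begin{equation}
\Delta=\log\eta-\tfrac12\big(1-\eta^{-2}\big).
\end{equation}

Finally, consider the Brownian version of the system,
\begin{equation}\label{sde}
\dd x_i=\sum_{n=1}^Nc_n\,\h^{(N)}_{n-1}(x_i)\,\dd t+\varsigma\,\dd W_i,\qquad\varsigma>0,
\end{equation}
with independent Brownian motions $W_i$. A real solution is a continuous adapted process in $\R^N$, on some filtered probability space, that almost surely has distinct coordinates at almost every time, has an integrable drift, and satisfies the integrated equations.

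\begin{theorem}\label{T4}
If $c_n\ne0$ for some $3\le n\le N$, then Eq.~\eqref{sde} has no real solution on $[0,T]$, for any $T>0$ and any distinct initial positions.
\end{theorem}

In other words, the system breaks down with positive probability in any time interval. This covers every kick model with $N\ge4$. The true eigenvalue process, which has jumps \cite{PR}, is not affected.

To summarize, the many-body forces of \cite{BB} do generate free convolution in a large regime. For constant rates, this regime is determined by a Pick condition on the range of the Stieltjes transform. We have not decided whether collisions are absent for every Pick function in Theorem~\ref{T1}, or at the critical value $\theta(\mu)=1$. Nor have we identified the complex distribution of the particles above the threshold.

\clearpage
\onecolumngrid

\section{Supplementary Information}

Limits are taken as $N\to\infty$, and statements about sequences also hold along subsequences. For constant rates we write $H_t=tH$, so that $H'=r$ and $H(0)=0$. We often use $\dd U_\mu=\re(\g_\mu\,\dd z)$ off the support of $\mu$.

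\subsection{SI-1: Linearization and two lemmas}

If $p$ has distinct zeros $x_j$, then $p(x_i+s)/p'(x_i)=s\prod_{j\ne i}(1+s/(x_i-x_j))$. Comparing coefficients of $s^n$ gives
\begin{equation}
\h^{(N)}_{n-1}(x_i)=\frac{N\,D^np(x_i)}{n\,p'(x_i)}.
\end{equation}
Since $\dot x_i=-\partial_tp_t(x_i)/p_t'(x_i)$, Eq.~\eqref{motion} says that $\partial_tp_t+N\dot H_t(D)p_t$ vanishes at all $N$ zeros. Its degree is less than $N$, so it is zero. This is Eq.~\eqref{linear}. For the two-body force, it is the classical motion of zeros under the backward heat flow.

Every monic polynomial of degree $N$ can be written $q=\hat q(D)x^N$, and one sets $p\boxplus_Nq=\hat q(D)p$. We use two known facts.

\emph{Walsh's theorem} \cite{Walsh,MSS}. If $p$ and $q$ have their zeros in $|z|\le a$ and $|z|\le b$, then $p\boxplus_Nq$ has its zeros in $|z|\le a+b$. If both have only real zeros, so does $p\boxplus_Nq$. In particular $1-\eta D$ and $e^{-cD^2}$ preserve real zeros, for $\eta\in\R$ and $c\ge0$. For $q$ with real zeros, $\hat q(D)$ is an affine bijection of the space of monic polynomials, so it also preserves the interior of the real-rooted set. That is, it preserves simple real zeros.

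\emph{Finite free cumulants} \cite{AP}. Write $\hat q(g)=\exp(-N\sum_nk_ng^n/n)$ modulo $g^{N+1}$. The normalized $n$th power sum of the zeros of $q$ is a polynomial in $k_1,\dots,k_n$, and conversely. The coefficients of these polynomials converge to those of the free moment--cumulant relations. The identities are algebraic, so they hold for complex zeros.

\begin{lemma}\label{L1}
Let $p_N$ be admissible for $\mu$, and let $H_N(g)=\sum_n\kappa_{n,N}g^n/n$ with $|\kappa_{n,N}|\le C^n$. Then the zeros of $e^{-NH_N(D)}p_N$ are uniformly bounded. If $\kappa_{n,N}\to\kappa_n$ for each $n$, their normalized power sums converge to the moments associated with the free cumulants $\kappa_n(\mu)+\kappa_n$.
\end{lemma}

\begin{proof}
The polynomials $J_k=e^{-NH_N(D)}x^k$ satisfy $xJ_k=J_{k+1}+H_N'(D)J_k$ and $DJ_k=(k/N)J_{k-1}$. Suppose $J_N(z)=0$, and choose $k<N$ maximizing $(2C)^{-k}|J_k(z)|$. The maximum is positive since $J_0=1$. The recurrence gives $|z|\le2C+\sum_nC^n(2C)^{1-n}=4C$. Now apply Walsh's theorem to $p_N\boxplus_NJ_N$. The second claim holds because the operator adds $\kappa_{n,N}$ to $k_n$.
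\end{proof}

The next lemma is a form of the classical calculus of functions of exponential type \cite{Boas}. For a compact convex $\K\subset\CC$, let $k_\K(w)=\max_{g\in\K}\re(gw)$. Let $\mathcal E(\K)$ be the Banach space of entire functions with norm $\sup_w|F(w)|e^{-k_\K(w)}$.

\begin{lemma}\label{L2}
Let $\varphi$ be holomorphic near the closed $d$-neighbourhood $\K^d$ of $\K$. Then $\varphi(\partial)$ is defined on $\mathcal E(\K)$, and
\begin{equation}
\|\varphi(\partial)\|\le C(d,\operatorname{diam}\K)\,\max_{\K^d}|\varphi|.
\end{equation}
The definition is compatible with enlarging $\K$ and, if $0\in\K$, with the power series action on polynomials. Suppose that $F_N\to F$ locally uniformly with bounded norms, and that $\varphi_N\to\varphi$ uniformly on $\K^d$. Then $\varphi_N(\partial)F_N\to\varphi(\partial)F$ locally uniformly.
\end{lemma}

\begin{proof}
For $g\notin\K$, choose $|\zeta|=1$ with $\re(g\zeta)-k_\K(\zeta)=\operatorname{dist}(g,\K)$. The operator $g-\partial$ is injective, since $e^{gw}\notin\mathcal E(\K)$. Its inverse is
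\begin{equation}
(g-\partial)^{-1}F(w)=\zeta\int_0^\infty e^{-g\zeta s}F(w+\zeta s)\,\dd s,
\end{equation}
of norm at most $1/\operatorname{dist}(g,\K)$ because $k_\K$ is subadditive. Define $\varphi(\partial)=(2\pi i)^{-1}\oint\varphi(g)(g-\partial)^{-1}\dd g$ along the boundary of $\K^d$. The compatibilities follow by deforming the contour. The last claim follows by dominated convergence.
\end{proof}

\subsection{SI-2: Tame sequences}

We turn convergence of zeros into a linear condition. For $\epsilon>0$ and a complex polynomial $f$ of degree at most $N$, put
\begin{equation}
\|f\|_{\mu,\epsilon}=\sup_{x\in\R}|f(x)|\,e^{-NU_\mu(x+i\epsilon)}.
\end{equation}
A sequence $f_N$, with $\deg f_N\le N$, is \emph{$\mu$-tame} if $\|f_N\|_{\mu,\epsilon}\le e^{o(N)}$ for every $\epsilon>0$. The maximum principle in each half-plane gives
\begin{equation}\label{maxp}
|f(x+iy)|\le\|f\|_{\mu,\epsilon}\,e^{NU_\mu(x+i\epsilon+i|y|)}.
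\end{equation}
Let $\K_\epsilon(\mu)$ be the convex hull of the compact set $\{0\}\cup\{\g_\mu(z):|\im z|\ge\epsilon\}$. By Eq.~\eqref{maxp}, if $\|f\|_{\mu,\epsilon}\le1$ and $x\in\R$, then
\begin{equation}\label{blow}
F(w)=f(x+w/N)\,e^{-NU_\mu(x+i\epsilon)}
\end{equation}
lies in the unit ball of $\mathcal E(\K_\epsilon(\mu))$. This rescaling turns $D$ into $\partial$.

We also need an estimate for admissible data whose points are $c/N$-separated. Apart from the nearest one, the zeros within $\delta$ of a real point $y$ contribute $O(N\delta\log(1/\delta)+\log N)$ to $\log|p_N(y)|$. Truncating the logarithm at $\delta$ and letting $\delta\to0$ therefore gives, uniformly in $y\in\R$ and $j$,
\begin{equation}\label{sep}
|p_N(y)|=\min\big(1,\min_i|y-x_i|\big)\,e^{NU_\mu(y)+o(N)},\qquad|p_N'(x_j)|=e^{NU_\mu(x_j)+o(N)}.
\end{equation}

\begin{lemma}\label{L3}
\begin{enumerate}
\item[(a)] Monic polynomials of degree $N$ with uniformly bounded zeros are $\mu$-tame if and only if their zero distributions converge to $\mu$.
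\item[(b)] Every $\mu$-tame sequence is a linear combination of four sequences admissible for $\mu$, with coefficients of size at most $e^{o(N)}$.
\item[(c)] Let $\varphi_N$ be holomorphic and locally uniformly bounded on an open convex set containing $0$ and $\g_\mu(\CC\setminus\R)$. Then $\varphi_N(D)$ preserves $\mu$-tameness.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V_N=N^{-1}\log|p_N|$. Suppose the zero distributions converge to $\mu$. By upper semicontinuity of the logarithm, $\limsup V_N(x_N)\le U_\mu(x)\le U_\mu(x+i\epsilon)$ whenever $x_N\to x\in\R$. For large $|x|$, $V_N(x)-U_\mu(x+i\epsilon)=O(1/|x|)$ uniformly. So the sequence is tame.

Conversely, let $m$ be a limit point of the zero distributions of a tame sequence. Along a subsequence $V_N\to U_m$ in $L^1_{\rm loc}(\CC)$, and Eq.~\eqref{maxp} gives $U_m\le U_\mu$ almost everywhere. Thus $U_m-U_\mu$ is subharmonic and nonpositive on the connected set $\hat\CC\setminus\supp\mu$, and it vanishes at infinity. It is therefore zero there. The two potentials agree almost everywhere, so $m=\mu$.

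(b) It suffices to write a real tame sequence $f_N$ in terms of two admissible ones. Let $I$ be a compact interval with $\supp\mu$ in its interior. The convolution of $\mu$ with the Cauchy law of width $\epsilon$ has potential $U_\mu(x+i\epsilon)$ on $\R$, and density $O(\epsilon/(1+y^2))$ outside $I$. Let $\mu^\epsilon$ be its normalized restriction to $I$. Then $|U_{\mu^\epsilon}(x)-U_\mu(x+i\epsilon)|\le\delta$ on $I$, with $\delta=C\epsilon\log(1/\epsilon)$.

Let $y_0<x_1<y_1<\dots<x_N<y_N$ be the quantiles of $\mu^\epsilon$ of orders $j/(2N)$, and let $p=\prod_i(x-x_i)$. For large $N$, Eq.~\eqref{sep} gives $|p(y_j)|\ge e^{N(U_\mu(y_j+i\epsilon)-2\delta)}$, while $\|f_N\|_{\mu,\epsilon}\le e^{N\delta}$. Hence $\tilde p=p+e^{-4N\delta}f_N$ has the sign of $p$ at each $y_j$, and has one zero in each $(y_{j-1},y_j)$. Its leading coefficient is $1+O(e^{-3N\delta})$. If $\epsilon\to0$ slowly enough with $N$, then $p$ and the monic multiple of $\tilde p$ are admissible for $\mu$. Finally, $f_N=e^{4N\delta}(\tilde p-p)$.

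(c) Apply Lemma~\ref{L2} to the function \eqref{blow} and evaluate at $w=0$. This gives $\|\varphi_N(D)f\|_{\mu,\epsilon}\le C_\epsilon\|f\|_{\mu,\epsilon}$.
\end{proof}

\subsection{SI-3: The Pick condition is sufficient}

By Lemma~\ref{L1}, (iii) implies (i) in Theorem~\ref{T1}. We prove that (ii) implies (iii).

\emph{The limiting flow.} The function $\phi=r\circ\g_\mu$ has $\im\phi\le0$ on $\HH$, and is holomorphic with real coefficients at infinity. So $\phi(z)=c_1+\int\tau(\dd y)/(z-y)$ for a finite positive measure $\tau$ with compact support. By \cite{BV}, such a function generates a free convolution semigroup of compactly supported laws. Their reciprocal Stieltjes transforms $\omega_t:\HH\to\HH$ are continuous in $t$ and satisfy
\begin{equation}
\omega_t(z)+t\phi(\omega_t(z))=z,\qquad\im\omega_t(z)\ge\im z.
\end{equation}
Then $\g_t=\g_\mu\circ\omega_t$ is the Stieltjes transform of a law $\mu_t\in\mathcal M(\Omega)$, whose R-transform is $R_\mu+tr$. Differentiation gives the generalized Burgers equation $\partial_t\g_t=-r(\g_t)\partial_z\g_t$ of \cite{BB}. Integrating from $z=\infty$, with $U_t=U_{\mu_t}$, we get
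\begin{equation}\label{HJ}
\partial_tU_t(z)=-\re H(\g_t(z)),\qquad z\in\HH.
\end{equation}

\emph{One microscopic step.} Fix $\epsilon,\delta,T>0$. Write $\|\cdot\|_t=\|\cdot\|_{\mu_t,\epsilon}$ and $\K=\K_\epsilon(\mu)$, so that $\K_\epsilon(\mu_t)\subset\K\subset\Omega$. Choose $d$ such that $\K^d\subset\Omega$ and $H$ varies by at most $\delta$ over distances $d$ in $\K^d$. Let $C_d$ be the constant of Lemma~\ref{L2} for segments contained in $\K$. Fix $L$ with $C_d<e^{\delta L}$. We claim that, for large $N$,
\begin{equation}\label{step}
\|e^{-LH(D)}f\|_{t+L/N}\le e^{2\delta L}\|f\|_t\qquad\text{for all }t\le T\text{ and }\deg f\le N.
\end{equation}

Suppose instead that the bound fails along a subsequence, at times $t_N$ and points $x_N$, for polynomials with $\|f_N\|_{t_N}=1$. Define $F_N$ by Eq.~\eqref{blow} with $\mu_{t_N}$ and $x_N$. We may assume that $F_N\to F$ locally uniformly and that $\g_{t_N}(x_N+i\epsilon)\to\gamma=h-iv$, where $v\ge0$.

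Both $\partial_z\g_t$ and $\partial_t\g_t$ are bounded on $\im z\ge\epsilon$. Hence Eq.~\eqref{maxp} gives $|F(w)|\le e^{h\re w+v|\im w|}$. That is, $F$ lies in the unit ball of $\mathcal E([\gamma,\bar\gamma])$. Also, by Eq.~\eqref{HJ}, $N(U_{t_N+L/N}-U_{t_N})(x_N+i\epsilon)\to-L\re H(\gamma)$. By the convergence statement of Lemma~\ref{L2}, the failure of Eq.~\eqref{step} thus implies
\begin{equation}
|e^{-LH(\partial)}F(0)|\ge e^{2\delta L-L\re H(\gamma)}.
\end{equation}
On the other hand, $\partial_y\re H(h+iy)=-\im r(h+iy)\le0$ for $y\ge0$. So the minimum of $\re H$ on $[\gamma,\bar\gamma]$ is attained at the endpoints. Lemma~\ref{L2}, applied to this segment, bounds the same quantity by $C_d\,e^{\delta L-L\re H(\gamma)}$. This contradicts the choice of $L$.

\emph{Conclusion.} Iterate Eq.~\eqref{step} $\lfloor Nt/L\rfloor$ times. The remaining step has bounded norm by Lemma~\ref{L2} and Eq.~\eqref{HJ}. Hence $\|p_t\|_t\le Ce^{2\delta TN}\|p_0\|_0$ for $t\le T$. Since $\delta$ and $\epsilon$ are arbitrary, $p_{t_N}$ is $\mu_t$-tame whenever $t_N\to t$. Lemmas~\ref{L1} and \ref{L3}(a) give $m_N(t_N)\to\mu_t$, which is (iii). \qed

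\emph{First claim of Theorem~\ref{T2}(a).} The function \eqref{kick} is a Pick function on the convex set
\begin{equation}
\Omega_\psi=\{g:\ \eta\re g<1\text{ for all }\eta\in\supp\psi\}.
\end{equation}
Since $\g_\mu$ is an open map, $\theta(\mu)\le1$ means that $\mu\in\mathcal M(\Omega_\psi)$. \qed

\emph{Proof of Eq.~\eqref{quarter}.} By scaling, let $\nu=\nu_t$ be supported in $[-1,1]$, with mean $m$. We check that $R_\nu$ is a Pick function on $|g|<1/4$. This is clear if $|m|=1$. Otherwise write $1/\g_\nu(z)=z-m-\int\tau(\dd y)/(z-y)$, where $\tau\ge0$ is supported in $[-1,1]$ and has mass at most $1-m^2$. For $|g|<1/4$, the map
\begin{equation}
R\mapsto m+\int\frac{g\,\tau(\dd y)}{1+g(R-y)}
\end{equation}
sends the closed unit disc into the disc of radius $|m|+(1-m^2)/2<1$. By Rouch\'e's theorem it has a unique fixed point, which is holomorphic in $g$. With $z=1/g+R$ we have $\g_\nu(z)=g$, so the fixed point extends $R_\nu$. Now $\im g$ is a positive multiple of $-\im z$, and $\im R$ is a nonnegative one. This proves the Pick property. Apply (iii) with $r=R_\nu$ at time $1$. \qed

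\subsection{SI-4: The conditions are necessary}

\begin{lemma}\label{L4}
Consider constant rates and data $p_0$ admissible for $\mu$. If the particles are asymptotically real for almost every $t\in[0,T]$, then $H(D)p_0$ is $\mu$-tame.
\end{lemma}

\begin{proof}
By Lemma~\ref{L1}, at these times $m_N(t)$ converges to a real law $\mu_t$ with R-transform $R_\mu+tr$. The supports are uniformly bounded, and $\mu_t\to\mu$ as $t\to0$. Given $\epsilon,\delta>0$, decrease $T$ so that $|U_{\mu_t}-U_\mu|\le\delta$ on $\R+i\epsilon$. By Lemma~\ref{L3}(a), the set of $t\in[0,T]$ with $\|p_t\|_{\mu,\epsilon}\le e^{2\delta N}$ has measure $T-o(1)$.

For each $x$, the function $t\mapsto p_t(x)$ is a polynomial of degree at most $N$, since $H(D)$ lowers degrees. We use two classical inequalities for such a polynomial $P$ \cite{BE}. Remez's inequality says that if $|P|\le1$ on a fraction $1-a\ge\frac12$ of $[0,T]$, then $\max_{[0,T]}|P|\le e^{CN\sqrt a}$. Markov's inequality says that $|P'(0)|\le2N^2T^{-1}\max_{[0,T]}|P|$. Together they give $\|H(D)p_0\|_{\mu,\epsilon}\le e^{2\delta N+o(N)}$.
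\end{proof}

Let $s_N$ be monic of degree $\lfloor(N-1)/2\rfloor$, with bounded real zeros whose distribution tends to $\mu$. Then $f_N=s_N^2$ is nonnegative on $\R$. It is $\mu$-tame by Lemma~\ref{L3}(a).

\begin{lemma}\label{L5}
Consider the kick model. Let $x\in\R$, $\eta\in\supp\psi$ and $s>0$. Suppose that $y=x+\eta s$ is a Lebesgue point of $U_\mu|_\R$ and that $U_\mu(y)-s>U_\mu(x)$. Then
\begin{equation}\label{lower}
|H(D)f_N(x)|\ge e^{N(U_\mu(y)-s)-o(N)}.
\end{equation}
Consequently, if $\theta(\mu)>1$, then $H(D)f_N$ is not $\mu$-tame.
\end{lemma}

\begin{proof}
Taylor's formula shows that, for polynomials,
\begin{equation}\label{jump}
H(D)f(x)=\frac{\sigma^2}2D^2f(x)+\int\psi(\dd\eta')\int_0^\infty\big[f(x+\eta'u)-f(x)\big]\,e^{-Nu}\,\frac{\dd u}u.
\end{equation}
Choose $\epsilon$ with $U_\mu(x+i\epsilon)<U_\mu(y)-s$. Consider the first term, the part $u\le1/N$ of the integral, and the term $f(x)$ on $u>1/N$. For $f=f_N$, each is at most $e^{NU_\mu(x+i\epsilon)+o(N)}$ in modulus, by Eq.~\eqref{maxp} and Cauchy's estimates.

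What remains has a nonnegative integrand. Keep only $|\eta'-\eta|\le\delta$, which has positive $\psi$-measure, and $x+\eta'u\in J=[y-\delta,y+\delta]$. Note that $\eta\ne0$, so $u=s+O(\delta)$ there. By Jensen's inequality and weak convergence of the zeros,
\begin{equation}
\frac1{|J|}\int_Jf_N\ge\exp\Big(\frac1{|J|}\int_J\log f_N\Big)=\exp\Big(\frac N{|J|}\int_JU_\mu+o(N)\Big).
\end{equation}
Letting $\delta\to0$ proves Eq.~\eqref{lower}, and this bound excludes tameness.

If $\theta(\mu)>1$, then $U_\mu(z+\eta s)-U_\mu(z)>s$ for some $z\in\HH$, some $\eta\in\supp\psi$ and a small $s>0$. The left side is a Poisson average of its values at real points. So the inequality holds on a set of real $x$ of positive measure, and we can choose $x$ such that $x+\eta s$ is a Lebesgue point.
\end{proof}

\emph{Proof of Theorem~\ref{T2}(b).} By Lemmas~\ref{L5} and \ref{L3}(b), there are admissible data for which $H(D)p_0$ is not tame. Apply Lemma~\ref{L4}. \qed

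\emph{Proof that (i) implies (ii) in Theorem~\ref{T1}.} Let $\Omega'\subset\Omega$ be a bounded convex domain that contains $0$ and is invariant under conjugation. Let $\chi$ be the Riemann map from the unit disc onto $\Omega'$, with $\chi(0)=0$ and $\chi'(0)=a>0$. Let $\g_{\rm sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. The function $\chi(\g_{\rm sc}(az))$ maps $\HH$ conformally onto the lower half of $\Omega'$. It is holomorphic at infinity, with real coefficients and leading term $1/z$. It is therefore the Stieltjes transform of a law $\mu\in\mathcal M(\Omega)$, which we call the law of $\Omega'$.

\emph{Step 1: the range of $\g$ cannot grow.} By (i) and Lemma~\ref{L1}, real laws $\mu_t$ with R-transform $R_\mu+tr$ exist for $t\le T$. By Lemma~\ref{L3}(a,b), $e^{-NtH(D)}$ maps $\mu$-tame sequences to $\mu_t$-tame sequences.

Let $k=k_{\overline{\Omega'}}$ and $\zeta\in\CC$. For admissible $p_0$, Eq.~\eqref{maxp} shows that $e^{-Nk(\zeta)}p_0(\cdot+\zeta)$ is $\mu$-tame. The flow commutes with translations, so $e^{-Nk(\zeta)}p_t(\cdot+\zeta)$ is $\mu_t$-tame. Since $N^{-1}\log|p_t|\to U_{\mu_t}$ in $L^1_{\rm loc}(\CC)$, we obtain
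\begin{equation}
U_{\mu_t}(z+\zeta)\le U_{\mu_t}(z)+k(\zeta)\qquad\text{for }z,\ z+\zeta\in\HH.
\end{equation}
Letting $\zeta\to0$ in every direction gives $\g_{\mu_t}(\HH)\subset\overline{\Omega'}$. By openness, $\g_{\mu_t}(\HH)\subset\Omega'$.

\emph{Step 2: extension off the real axis.} By Step 1, $\omega_t=\g_\mu^{-1}\circ\g_{\mu_t}$ maps $\HH$ to $\HH$. Near infinity it equals $z-tr(\g_{\mu_t}(z))$, so its Nevanlinna representation gives $\im\omega_t(z)\ge\im z$. The functions $(z-\omega_t(z))/t$ thus have nonpositive imaginary part on $\HH$. As $t\to0$, they converge near infinity to $r\circ\g_\mu$. By Vitali's theorem they converge on all of $\HH$.

Hence $r$ extends holomorphically to the lower half of $\Omega'$, with $\im r\le0$. Exhausting $\Omega$ and reflecting, $r$ is holomorphic on $\Omega\setminus\R$, with $\im r\ge0$ on $\Omega\cap\HH$.

\emph{Step 3: extension across the real axis.} The nonnegative harmonic function $\pi^{-1}\im r$ has a locally finite boundary measure $m$ on $\Omega\cap\R$, which vanishes near $0$. Let $J\subset\Omega\cap\R$ be a compact interval. By the Herglotz representation and Schwarz reflection, $r=r_1+r_2$, where
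\begin{equation}
r_1(g)=\int_J\frac{m(\dd u)}{u-g}
\end{equation}
and $r_2$ is holomorphic across the interior of $J$. So it remains to show that $m=0$.

Suppose that $u_0\in\supp m$. Choose $\Omega'\ni u_0$ and $J$ such that $\Omega'\cap\R$ lies in the interior of $J$, and let $\mu$ be the law of $\Omega'$. The function $r_1$ has the form \eqref{kick}, with $\sigma=0$ and $\psi$ the image of $m|_J$ under $u\mapsto1/u$. Since $u_0$ is an interior point of $\Omega'$, we have $\theta(\mu)>1$ for this $\psi$.

Split $H=H_1+H_2$ accordingly. By Lemma~\ref{L5}, $H_1(D)f_N$ is not tame. But $H(D)f_N$ is tame by Lemmas~\ref{L4} and \ref{L3}(b), and $H_2(D)f_N$ is tame by Lemma~\ref{L3}(c). This is a contradiction. \qed

\subsection{SI-5: Absence of collisions}

We factor the flow into an operator that preserves real zeros exactly and a multiplier that stays bounded as $N\to\infty$. The following lemma handles the multiplier. For regular $\mu$, write $\g_\mu(x)=h(x)-i\pi\rho(x)$ on $\R$, so that $\rho$ is the continuous density of $\mu$. Let $\Sigma$ be the closed convex hull of $\g_\mu(\CC\setminus\R)$, a compact set.

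\begin{lemma}\label{L6}
Let $\mu$ and the initial polynomials $p_N$ be as in Theorem~\ref{T3}. Fix an open convex neighbourhood $O$ of $\Sigma$ and a constant $C$. For all large $N$ the following holds. If $S$ is holomorphic on $O$ and real on $O\cap\R$, with $S(0)=1$ and $C^{-1}\le|S|\le C$, then $S(D)p_N$ has $N$ simple real zeros.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, some $S_N(D)p_N$ has a zero $z_N\in\overline\HH$ that is nonreal or multiple. We may assume that $S_N\to S$ locally uniformly, with $S$ zero-free. By Lemma~\ref{L1}, applied to $H_N=-N^{-1}\log S_N$, we may also assume that $z_N\to z$.

The distribution functions of $m_N(0)$ and $\mu$ differ by $O(1/N)$. Hence $\g_N=p_N'/(Np_N)$ satisfies
\begin{equation}\label{local}
|\g_N(\zeta)-\g_\mu(\zeta)|\le\frac{C'}{N\im\zeta},\qquad\zeta\in\HH.
\end{equation}
Fix $L$ so large that the closed $C'/L$-neighbourhood $\K$ of $\Sigma$ lies in $O$. Put $\zeta^*=\re\zeta+i\max(|\im\zeta|,L/N)$. Since the zeros are real, $|p_N(\zeta)|\le|p_N(\zeta^*)|$. The function $\zeta\mapsto N^{-1}\log|p_N(\zeta^*)|$ is Lipschitz. Its differential is $\re(g\,\dd\zeta)$, where $g$ is $\g_N(\zeta^*)$, its conjugate or its real part, so that $g\in\K$. Therefore, for any $a_N\in\CC$,
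\begin{equation}
F_N(w)=p_N(a_N+w/N)/|p_N(a_N^*)|
\end{equation}
lies in the unit ball of $\mathcal E(\K)$. Along a subsequence $F_N\to F$, and Lemma~\ref{L2} gives $S_N(\partial)F_N\to S(\partial)F$.

Suppose first that $N\im z_N\to\infty$, and take $a_N=z_N$. By Eq.~\eqref{local}, $F(w)=c\,e^{\g_\mu(z)w}$ with $|c|=1$. Then $S(\partial)F(0)=c\,S(\g_\mu(z))\ne0$, a contradiction.

We may therefore assume that $N\im z_N$ has a finite limit. Then $z$ is real, and we take $a_N=\re z_N$. The limit $F$ is real, of exponential type, and $|F(iL)|=1$. Its zeros are the limits of the rescaled quantiles. If $\rho(z)>0$, they are simple and form a lattice of spacing $1/\rho(z)$. If $\rho(z)=0$, there is at most one, counted with multiplicity, because an interval of length $O(1/N)$ around $a_N$ has mass $o(1/N)$. By Hadamard's factorization theorem, $F$ is one of
\begin{equation}\label{waves}
c\,e^{\alpha w}\sin\big(\pi\rho(z)(w-w_0)\big),\qquad c\,e^{\alpha w}(w-w_0),\qquad c\,e^{\alpha w},
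\end{equation}
with real parameters and $c\ne0$. Equation~\eqref{local} gives $F'/F\to\g_\mu(z)$ as $w\to i\infty$, so $\alpha=h(z)$.

Since $S$ is real and does not vanish at $h(z)\pm i\pi\rho(z)$, the function $S(\partial)F$ is again of the form \eqref{waves}. All its zeros are real and simple. One of them is the limit of $N(z_N-a_N)$. By Hurwitz's theorem, a small disc centred there contains exactly one zero of $S_N(\partial)F_N$, counted with multiplicity. This zero is simple, and it is real by symmetry. This contradicts the choice of $z_N$.
\end{proof}

\emph{Proof of Theorem~\ref{T3}(b).} For each $N$ and $t$, choose finitely many $\eta_j\in\supp\psi$ such that the distribution functions of $\sum_j\delta_{\eta_j}$ and $Nt\psi$ differ by at most $1$. Then
\begin{equation}\label{factor}
e^{-NtH(g)}=e^{-Nt\sigma^2g^2/2}\prod_j(1-\eta_jg)\cdot S_{N,t}(g),\qquad
\log S_{N,t}(g)=\int\log(1-\eta g)\Big(Nt\psi-\sum_j\delta_{\eta_j}\Big)(\dd\eta).
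\end{equation}
Integration by parts bounds $\log S_{N,t}$ on compact subsets of $\Omega_\psi$, uniformly in $N$ and in $t\ge0$. If $\theta(\mu)<1$, then $\Sigma\subset\Omega_\psi$. By Lemma~\ref{L6}, for large $N$ the polynomial $S_{N,t}(D)p_0$ has simple real zeros for all $t$ at once. The other factors preserve this property. \qed

\emph{Second claim of Theorem~\ref{T2}(a).} Now let $p_0$ be any admissible data, and apply the factors of Eq.~\eqref{factor} in the other order. The polynomial $P_N=e^{-Nt\sigma^2D^2/2}\prod_j(1-\eta_jD)\,p_0$ has real zeros. By Lemma~\ref{L1} their distribution tends to $\mu_t$, so $P_N$ is $\mu_t$-tame. If $\theta(\mu_t)\le1$, then $p_t=S_{N,t}(D)P_N$ is $\mu_t$-tame by Lemma~\ref{L3}(c). Lemma~\ref{L3}(a) gives $m_N(t)\to\mu_t$. \qed

\emph{Proof of Theorem~\ref{T3}(a).} By scaling, take $b=1$. Let $\nu$ be any law on $[-1,1]$, and let $H_\nu(g)=\int_0^gR_\nu$. Let $q=\prod_j(x-b_j)$, where $b_j$ is the quantile of $\nu$ of order $(j-\frac12)/N$. Comparing coefficients gives the Laplace representation (compare \cite{Marcus,AF})
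\begin{equation}
\hat q(g)=\frac{N^{N+1}}{N!}\int_0^\infty e^{-Ns}\prod_j(s-gb_j)\,\dd s.
\end{equation}
Let $|g|\le2c_0$, with $c_0$ a small absolute constant. On $|s-1|\le\frac12$, write the integrand as $e^{N\Phi(s)+\chi_N(s)}$, where $\Phi(s)=-s+\int\log(s-gy)\,\nu(\dd y)$. The distribution functions of $\sum_j\delta_{b_j}$ and $N\nu$ differ by at most $1$, so $\chi_N$ is holomorphic and uniformly bounded.

On this disc $\Phi$ differs from $-s+\log s$ by $O(c_0)$. It has a single critical point, $s_*=1+gR_\nu(g)$. The critical value equals $-1$ at $g=0$ and has $g$-derivative $-R_\nu(g)$. Hence $\Phi(s_*)=-1-H_\nu(g)$.

Replace the part $[\frac34,\frac54]$ of the contour by its translate centred at $s_*$, together with two connecting segments of length $O(c_0)$. On the translate, $\re\Phi''\le-\frac12$. Elsewhere the integrand is at most $(e^{-\re s}(|s|+2c_0))^N$ in modulus, and this contribution is exponentially smaller than $|e^{N\Phi(s_*)}|$ if $c_0$ is small. Laplace's method and Stirling's formula give, uniformly in $g$ and $\nu$,
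\begin{equation}
\hat q(g)=e^{-NH_\nu(g)}\,\frac{e^{\chi_N(s_*)}}{\sqrt{-\Phi''(s_*)}}\,\big(1+o(1)\big).
\end{equation}
So $S=e^{-NH_\nu}/\hat q$ satisfies the hypotheses of Lemma~\ref{L6} on $O=\{|g|<2c_0\}\supset\Sigma$, with an absolute constant $C$. By that lemma and Walsh's theorem,
\begin{equation}
e^{-NH_\nu(D)}p_0=\big(S(D)p_0\big)\boxplus_Nq
\end{equation}
has simple real zeros for large $N$, for all $\nu$ at once. Take $\nu=\nu_t$. \qed

\subsection{SI-6: The time of the first collision}

We prove Theorem~\ref{T3}(c). Here $U=U_\mu$ is $C^1$ on $\R$, with bounded derivative $h$, and $U(x+i\epsilon)=U(x)+O(\epsilon)$ uniformly. So tame sequences are bounded by $e^{NU+o(N)}$ on $\R$. Define
\begin{equation}
V(x)=\max_{s\ge0,\ \eta\in\supp\psi}\big[U(x+\eta s)-s\big],\qquad\|f\|_V=\sup_\R|f|\,e^{-NV}.
\end{equation}
The function $V\ge U$ is Lipschitz and equals $U$ for large $|x|$. Thus $\Delta=\max(V-U)$ is attained, at a point $x_*$. It is positive by the last paragraph of the proof of Lemma~\ref{L5}. All the $o(N)$ terms below are uniform in the variables $\xi_i$.

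\emph{A bound on the generator.} A sum $\eta s+\eta's'$ can be written $\eta''s''$, with $\eta''$ the largest or smallest point of $\supp\psi$ and $0\le s''\le s+s'$. Hence
\begin{equation}\label{Vs}
V(x+\eta s)\le V(x)+s.
\end{equation}
Since $V$ is Lipschitz and $V=\log(1+|x|)+O(1)$, we also have $|V(x+y)-V(x)|\le C\sqrt{|y|}$.

Let $\|f\|_V\le1$. Bounding $\log|f|$ by its Poisson integral gives $|f(x+iy)|\le e^{NV(x)+CN\sqrt{|y|}}$. Cauchy's estimate on circles of radius $N^{-2}$ then gives $\|f'\|_V\le CN^2$. In Eq.~\eqref{jump}, use this bound for the first term and for $u\le1/N$. Use Eq.~\eqref{Vs} for $1/N<u\le u_0$, and the square root bound beyond a large constant $u_0$. It follows that $\mathcal L=-NH(D)$ has norm at most $CN^3$ for $\|\cdot\|_V$. As $\|p_0\|_V\le e^{o(N)}$, for $t\le N^{-4}$ we get
\begin{equation}\label{taylor}
\|p_t-p_0\|_V\le t\,e^{o(N)},\qquad\|p_t-p_0-t\mathcal Lp_0\|_V\le t^2e^{o(N)}.
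\end{equation}

\emph{Lower bound on $\tau_N$.} Fix $0<\delta<\Delta$. By Eq.~\eqref{sep}, $|p_0|\ge e^{NU-o(N)}$ at the points $x_i(0)\pm N^{-2}$. For $t\le e^{-N(\Delta+\delta)}$, Eq.~\eqref{taylor} shows that $p_t$ has the sign of $p_0$ at all these points. So it has $N$ simple real zeros, and $\tau_N\ge e^{-N(\Delta+\delta)}$.

\emph{Upper bound on $\tau_N$.} Lemma~\ref{L5} gives $|\mathcal Lf_N(x_*)|\ge e^{NV(x_*)-o(N)}$. Write $x_j=x_j(0)$ and $q_j=p_0/(x-x_j)$. Since $\deg f_N<N$, Lagrange interpolation gives
\begin{equation}
f_N=\sum_j\frac{f_N(x_j)}{p_0'(x_j)}\,q_j.
\end{equation}
The coefficients are at most $e^{o(N)}$ in modulus, by Eq.~\eqref{sep}. Hence $\max_j|\mathcal Lq_j(x_*)|\ge e^{NV(x_*)-o(N)}$ for every realization.

Given the other positions, $\mathcal Lp_0(x_*)$ is an affine function of $x_j$ with slope $-\mathcal Lq_j(x_*)$. So the event $|\mathcal Lp_0(x_*)|<N^{-5}|\mathcal Lq_j(x_*)|$ has probability at most $N^{-3}$. By a union bound and the Borel--Cantelli lemma, almost surely
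\begin{equation}
|\mathcal Lp_0(x_*)|\ge e^{NV(x_*)-o(N)}.
\end{equation}
At $t_N=e^{-N(\Delta-\delta)}$, Eq.~\eqref{taylor} now gives $|p_{t_N}(x_*)|\ge e^{N(U(x_*)+\delta/2)}$ for large $N$.

If $p_{t_N}$ had only real zeros along a subsequence, their distribution would tend to $\mu$ by Lemma~\ref{L1}. It would then be tame, which contradicts this bound. So $p_{t_N}$ has nonreal zeros for large $N$, and $\tau_N\le t_N$.

\emph{The edges do not move.} Let $E$ be the largest or the smallest point of $\supp\mu$. Suppose that $V(E)-U(E)=\Delta$, attained at $y=E+\eta s$ with $s>0$. Varying $x$ at fixed $y$ shows that $E$ is a local minimum of $U(x)-x/\eta$. This function is $C^1$, and it is strictly concave on the outer side of $E$. That is impossible.

Hence $V(E)-U(E)\le\Delta-3c$ at both edges, for some $c>0$. Let $x_i(0)\to E$ be the corresponding extreme particle. For large $N$ we have $\tau_N\le e^{-N(\Delta-c)}$. At the two points $x_i(0)\pm e^{-cN}$, Eqs.~\eqref{sep} and \eqref{taylor} give, for all $t\le\tau_N$,
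\begin{equation}
|p_0|\ge e^{N(U(E)-c)-o(N)},\qquad|p_t-p_0|\le e^{N(U(E)-2c)+o(N)}.
\end{equation}
So $p_t$ never vanishes at these points, and the particle stays between them. \qed

\subsection{SI-7: Gaussian noise}

We prove Theorem~\ref{T4}. Single out two particles $x_a$ and $x_b$. Separating the terms that contain $b$, the drift of $x_a$ is
\begin{equation}
\frac{\alpha(x_a)}{x_a-x_b}+\beta(x_a),\qquad
\alpha(x)=\sum_{n=2}^Nc_n\frac{(n-1)!}{N^{n-1}}\,e_{n-2}\Big(\Big(\frac1{x-x_j}\Big)_{j\ne a,b}\Big).
\end{equation}
Here $e_k$ is the elementary symmetric polynomial, and $\beta(x)$ is another polynomial in the same $N-2$ variables. The drift of $x_b$ is obtained by exchanging $a$ and $b$.

By hypothesis $\alpha$ is a nonconstant polynomial in these variables, and it is affine in each. It is therefore unbounded below. By continuity, there is a configuration with $x_a=x_b$, no other coincidence, and $4\alpha(x_a)+2\varsigma^2\le-2$. We can label it so that it lies in the closure of the chamber of configurations ordered like the initial one.

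Use the coordinates $Y=\big(Z,\ x_a+x_b,\ (x_j)_{j\ne a,b}\big)$, with $Z=(x_a-x_b)^2$, and let $Y^0$ be their value at this configuration. Suppose that a real solution exists on $[0,T]$. By It\^o's formula, in a small ball $O$ around $Y^0$ all components of $Y$ have bounded drift and diffusion coefficients. The drift of $Z$ there is
\begin{equation}
2\big(\alpha(x_a)+\alpha(x_b)\big)+2(x_a-x_b)\big(\beta(x_a)-\beta(x_b)\big)+2\varsigma^2\le-1.
\end{equation}

Let $A_\delta$ be the event $|Y(T/2)-Y^0|<\delta$. It has positive probability for every $\delta>0$. Indeed, a segment inside the open chamber joins the initial configuration to this region. The drift is smooth and bounded in a thin tube around the segment, so Girsanov's theorem applies there.

Since the coefficients are bounded in $O$, there is $t_1\in(0,T/2]$, independent of small $\delta$, such that given $A_\delta$ the process stays in $O$ during $[T/2,T/2+t_1]$ with probability at least $\frac12$. Stop it when it leaves $O$ or at the end of this interval. Then
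\begin{equation}
0\le\mathbb E\big[Z_{\rm stopped}\mid A_\delta\big]\le\delta-t_1/2,
\end{equation}
which is false for $\delta<t_1/2$. \qed

\end{document}
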